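# Gated PPI: Sharp Guarantees in Partially-Observed Label Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Prediction-Powered Inference (PPI) when the unlabeled pool contains novel classes that are absent from the labeled data. Ngnie's finite-sample bounds for this problem contain a term proportional to the novel mass $\pi_{\rm nov}$, which does not decrease with the sample size. We remove this term and determine what must replace it. Our estimator sweeps through the pool in order of novelty score, knowing neither $\pi_{\rm nov}$ nor the quality of the score. With $n$ effective labels, we (i) bound the cost of novelty, up to an iterated logarithm, by the best trade-off over thresholds between missed novel mass and $\sqrt{\text{false-alarm mass}/n}$, (ii) prove a corresponding minimax lower bound for every ROC envelope, (iii) show that the iterated logarithm is necessary and that the leading constants of the trade-off are optimal, and (iv) give an anytime version under adaptive labeling.

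## 1 Introduction

PPI averages a model's predictions over a large unlabeled pool and uses a few labels to correct the bias. If some classes never receive a label, the correction cannot reach them, and predictions made on those classes remain in the estimate.

Ngnie's CP-POL + PPI framework quantifies this effect. For a $p$-dimensional M-estimator and a pool of size $N$, its Theorem 4.4 states that, with probability $1-\delta$,

$$\|\widehat\theta-\theta^\star\|\le 2\kappa\Big(3(1+\pi_{\min}^{-1})B\sqrt{\log(2p/\delta)/N}+\bar\Delta_N+B\pi_{\rm nov}\Big).\tag{1.1}$$

Here $\kappa$ bounds the inverse Jacobian, $B$ bounds the estimating function, $\pi_{\min}$ is the smallest labeling probability and $\bar\Delta_N$ is the model error. Theorem 4.8 there is a sequential analogue. That paper regards the last term as irreducible, and reports that removing suspected novel points can make the estimate worse.

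Several lines of earlier work are relevant. PPI (Angelopoulos et al., 2023) is closely related to augmented inverse probability weighting (Robins et al., 1994), and now has adaptive, non-asymptotic and efficiency theories (Zrnic & Candès, 2024; Mani et al., 2025; Lee & Kim, 2026). These draw labels from the whole population. Sampling that labels only one part of the population is studied in positive-unlabeled learning (Elkan & Noto, 2008; Bekker et al., 2019). The closest results combine one unbiased and one biased estimator by soft thresholding (Chen et al., 2021; Lin et al., 2026). In our problem, the rate of Chen et al. corresponds to a novelty cost of $\min\{\pi_{\rm nov},n^{-1/2}\}$, where $n=N\pi_{\min}$. For constant novel mass, this is the rate obtained by ignoring the pool.

We obtain four results. First, we replace $\pi_{\rm nov}$ in (1.1), to leading order, by

$$\inf_t\Big\{b(t)+\sqrt{\frac{2u(t)}{n}}\Big(\sqrt{\log\tfrac1\delta+\log\log\tfrac{e}{u(t)}}+\sqrt{\log\tfrac1\delta}\Big)\Big\},\tag{1.2}$$

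where $b(t)$ is the novel mass missed at threshold $t$ and $u(t)$ is at most the false positive rate. No separation is assumed. The resulting cost is $O(n^{-1/2})$ for every score and $O(\log\log n/n)$ for a separating score, however large the novel mass. Second, we show that this trade-off is minimax for every ROC envelope, up to the iterated logarithm. Third, we show that neither term in (1.2) can be multiplied by a constant below one. Fourth, we prove a time-uniform bound with no bias floor.

## 2 Setup and notation

Let $Z=(X,Y)\sim P$, $K=\mathbf 1\{Y\in\mathcal Y_{\rm obs}\}$ and $\pi_{\rm nov}=P(K=0)$. An independent training split, treated as fixed, supplies the known label set $\mathcal Y_{\rm obs}$, a real-valued novelty score $s(x)$ and a predictor $\widehat m(x;\theta)\in\mathbb R^p$. Norms are Euclidean.

**Assumption 2.1** (Sampling). *The triples $(X_i,Y_i,\xi_i)$, $i\le N$, are i.i.d. We observe $X_i$ and $\xi_i\in\{0,1\}$, and we observe $Y_i$ when $\xi_i=1$. For known propensities $\pi_i=\pi(X_i)\ge\pi_{\min}$,*

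$$\Pr(\xi_i=1\mid X_i,Y_i)=K_i\pi_i,\qquad n:=N\pi_{\min}\ge1.$$

Any novel labels that happen to be recorded can be discarded by setting $\xi_i=0$. The assumption therefore requires Ngnie's condition $\xi\perp Y\mid X$ only on known classes. This weakening matters. If novel points were also reported at a known rate, ordinary weighting could remove their effect, and the labeled sample would no longer be confined to part of the label space.

The target $\theta^\star\in\mathbb R^p$ is a zero of $G(\theta)=\mathbb E\Psi(Z;\theta)$, where

$$\Psi(Z;\theta)=\Psi_\circ(X;\theta)+K\,\Psi_{\rm obs}(Y,X;\theta)$$

and $\widehat m$ predicts $\Psi_{\rm obs}$. The choice $\Psi_\circ=0$ gives the known-class parameter used in the proof of (1.1). General $\Psi_\circ$ covers every estimating equation that treats NOVEL as one category, including the equation for $\pi_{\rm nov}$ itself.

Put $\omega_i=\pi_{\min}(1-\pi_i)/\pi_i\in[0,1]$ and $s_i=s(X_i)$. For $t\in[-\infty,\infty]$, define

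$$b(t)=\mathbb E[(1-K_i)\mathbf 1\{s_i\le t\}]=\pi_{\rm nov}(1-\mathrm{TPR}(t)),\qquad u(t)=\mathbb E[K_i\omega_i\mathbf 1\{s_i>t\}]\le \mathrm{FPR}(t).$$

Write $\bar b(t)$ and $\bar u(t)$ for the corresponding sample averages. They are unobserved, but we can compute

$$\widehat u(t)=\min\Big\{1,\ \frac1N\sum_i\frac{\xi_i}{\pi_i}\omega_i\mathbf 1\{s_i>t\}\Big\}.$$

Finally, let $\varepsilon_i=\xi_i/\pi_i-K_i$. Given $Z_1,\dots,Z_N$, these variables are independent and centered, with $|\varepsilon_i|\le1/\pi_{\min}$ and variance $K_i\omega_i/\pi_{\min}$.

## 3 Theoretical framework

### 3.1 Gated equations and operational procedure

**Definition 3.1** (Gated PPI equation). *With $g_i=\mathbf 1\{s_i\le t\}$, let*

$$\widehat G_t(\theta)=\frac1N\sum_i\Big[\Psi_\circ(X_i;\theta)+g_i\widehat m(X_i;\theta)+\frac{\xi_i}{\pi_i}\big(\Psi_{\rm obs}(Y_i,X_i;\theta)-g_i\widehat m(X_i;\theta)\big)\Big].$$

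The gate drops the prediction at a flagged point but keeps its label. Thus $t=\infty$ gives standard PPI and $t=-\infty$ gives inverse probability weighting. The procedure below combines all the thresholds.

---

**Algorithm 1** Gated PPI by successive projection

**Require:** thresholds $\infty=t_0>t_1>\dots>t_S=-\infty$, and radii $R(t_j)$ that do not depend on $\theta$

1. Set $H_0(\theta)=\widehat G_{\infty}(\theta)$.
2. For $j=1,\dots,S$, let $H_j(\theta)$ be the projection of $H_{j-1}(\theta)$ onto the closed ball with center $\widehat G_{t_j}(\theta)$ and radius $R(t_j)$.
3. Set $\widehat G=H_S$ and **return** a root $\widehat\theta$ of $\widehat G$.

---

Our benchmark is the PPI equation of an oracle that knows which pool points are novel:

$$G^{\rm or}(\theta)=\frac1N\sum_iW_i(\theta),\qquad W_i=\Psi(Z_i)+\varepsilon_i\big(\Psi_{\rm obs}(Y_i,X_i)-\widehat m(X_i)\big).$$

Since $1-\xi_i/\pi_i=(1-K_i)-\varepsilon_i$, we have $\widehat G_t=G^{\rm or}+M_t+D_t$, where

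$$M_t=\frac1N\sum_i\varepsilon_i\mathbf 1\{s_i>t\}\widehat m(X_i),\qquad D_t=\frac1N\sum_i(1-K_i)\mathbf 1\{s_i\le t\}\widehat m(X_i).$$

**Lemma 3.2** (Projection inequality). *Fix $\theta$ and put $R(t_0)=0$. Suppose that $\|\widehat m\|\le B$ and $\|M_{t_j}\|\le R(t_j)$ for all $j$. Then*

$$\|\widehat G-G^{\rm or}\|\le\min_{0\le j\le S}\big\{B\bar b(t_j)+R(t_j)+\|M_{t_j}\|\big\}.$$

*Proof.* The point $c_k=G^{\rm or}+D_{t_k}$ lies in the $k$-th ball. Projection onto a convex set does not increase the distance to any of its points, so

$$\|H_k-c_k\|\le\|H_{k-1}-c_k\|\le\|H_{k-1}-c_{k-1}\|+B\big(\bar b(t_{k-1})-\bar b(t_k)\big).$$

Sum over $k>j$, and use $c_S=G^{\rm or}$, $\bar b(t_S)=0$ and $\|H_j-c_j\|\le R(t_j)+\|M_{t_j}\|$. $\square$

### 3.2 Fundamental limits

The lower bounds hold even with a perfect predictor. Consider the following **test family**. Let $X$ be uniform on $[0,1]$, $s(x)=1-x$ and $\pi\equiv\pi_{\min}\le1/2$. Let $h=1$ on $[0,1/2]$ and $h=-1$ elsewhere. A point at $x$ is novel with probability $a(x)$, where $a$ vanishes outside $[0,1/2]$. Otherwise its label is $h(x)$.

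Take $\Psi_\circ=0$, $\Psi_{\rm obs}=Y-\theta$ and $\widehat m=h(x)-\theta$. Then $\theta^\star=-\pi_{\rm nov}/(1-\pi_{\rm nov})$. Write $P_0$ for the law with $a=0$.

**Theorem 3.3** (Lower bound for every ROC envelope). *Let $\beta$ be nonincreasing on $[0,1]$ with $\beta(1)=0$. Let $0<\bar\pi\le1/2$, $\delta<1/16$ and $z_0=\log(1/\delta)$. Let $\mathcal P$ consist of the test laws with $\pi_{\rm nov}\le\bar\pi$ such that, for every $v\in[0,1]$, some $t$ has $P(K=1,s(X)>t)\le v$ and $b(t)\le\beta(v)$. Put*

$$\rho^*=\min\Big\{\bar\pi,\ \inf_v\big[\beta(v)+\sqrt{vz_0/n}\big]+z_0/n\Big\}.$$

*For every estimator, some $P\in\mathcal P$ has $P(|\widehat\theta-\theta^\star|\ge\rho^*/16)>\delta$.*

*Proof.* Let $\mu\le\sqrt{z_0/n}$ denote the infimum over $v$. Set

$$d=\tfrac14\min\{\bar\pi,\max(\mu,z_0/n)\}\ge\rho^*/8,\qquad w=\max\{d,4nd^2/z_0\}.$$

Let $P_1$ have $a=(d/w)\mathbf 1_{[0,w]}$. Clearly $P_0\in\mathcal P$, and we check that $P_1\in\mathcal P$.

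If $w=d$, then $w\le1/8$ and the threshold $1-w$ separates the classes exactly. If $w>d$, then $d>z_0/(4n)$, which forces $d\le\mu/4$. Hence $\sqrt{wz_0/n}=2d\le\mu/2$, so $w\le1/4$ and $\beta(w)\ge\mu/2\ge d$. Use $t=\infty$ when $v\le w$ and $t=1-w$ when $v>w$.

Bounding the Bernoulli KL divergence by the $\chi^2$ divergence, the laws of the observed samples satisfy

$$\mathrm{KL}(P_1\|P_0)\le\frac{nw(d/w)^2}{1-\pi_{\min}}\le z_0/2.$$

By the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6), the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\sqrt\delta/2>2\delta$. The two parameters differ by at least $d$, which proves the claim. $\square$

An estimator that does not know the envelope must pay more.

**Theorem 3.4** (Price of adaptation). *Let $\gamma,\delta\in(0,1/4]$, $\pi_{\min}\le\gamma$, and let $S\ge1$ satisfy $n\gamma^{S+2}\ge8\log(S/\delta)$. Define*

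$$A_1=\big(\log\tfrac S\delta-\tfrac5\gamma\big)_+,\quad A_2=\big(\log\tfrac1\delta-\tfrac5\gamma\big)_+,\quad d_j=(1-3\gamma)\sqrt{\frac{2\gamma^j}{n}}\big(\sqrt{A_1}+\sqrt{A_2}\big).$$

*For $1\le j\le S$, let $P_j$ be the test law with novel mass $d_j$ spread uniformly on $[\gamma^{j+1},\gamma^j)$. If an estimator satisfies $P_0(|\widehat\theta|>\tau)\le\delta$, then for some $j$,*

$$P_j\big(|\widehat\theta-\theta^\star|\ge d_j-\tau\big)>\delta.$$

The proof is in Appendix D.

## 4 Prediction-Powered Inference without a novelty floor

### 4.1 Finite-sample guarantees in the batch setting

Fix $\delta\in(0,1)$ and a slack $\eta\in(0,1/4]$. For $u\in[0,1]$, put

$$z=\log\frac{16}\delta,\qquad \ell(u)=z+\log\frac2{\eta^2}+\log\log\frac e{u\vee n^{-1}},\qquad \ell_0=\ell(0),\qquad\psi(u)=(1+\eta)\sqrt{\frac{2u\ell(u)}n}.$$

Run Algorithm 1 with the distinct observed scores as its finite thresholds, and with

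$$R(t)=(1+\eta)B\big(\psi(\widehat u(t))+8\ell_0/n\big).$$

After sorting the scores, one evaluation of $\widehat G$ takes linear time. Let $\Theta_r$ be the closed ball of radius $r$ about $\theta^\star$.

**Assumption 4.1** (Boundedness). *The norms of $\Psi$, $\Psi_{\rm obs}$ and $\widehat m$ are at most $B$ on $\Theta_r$.*

**Assumption 4.2** (Jacobian invertibility). *These three functions are $L$-Lipschitz in $\theta$ on $\Theta_r$. The Jacobian $J$ of $G$ at $\theta^\star$ exists and $\|J^{-1}\|_{\rm op}\le\kappa$. The radius $r$ is small enough that $\|G(\theta)-J(\theta-\theta^\star)\|\le(\eta/\kappa)\|\theta-\theta^\star\|$ on $\Theta_r$.*

Define the false-alarm cost and the total novelty cost by

$$\nu(t)=\sqrt{\frac{2u(t)}n}\big(\sqrt{\ell(u(t))}+\sqrt z\big),\qquad \rho=\min\Big\{\pi_{\rm nov},\ \inf_t\,[b(t)+\nu(t)]+\frac{21\ell_0}n\Big\}.$$

The oracle variance, with all functions evaluated at $\theta^\star$, is

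$$\sigma^2=\mathbb E\|W_i\|^2=\mathbb E\|\Psi\|^2+\mathbb E\Big[K\frac{1-\pi(X)}{\pi(X)}\|\Psi_{\rm obs}-\widehat m\|^2\Big].$$

**Theorem 4.3** (Gated PPI bound, batch). *Let Assumptions 2.1 and 4.1 hold, and put*

$$\mathcal E=\sigma\sqrt{\frac{2z}N}+(1+4\eta)B\rho+\frac{2Bz}{\eta n}.$$

*(i) With probability at least $1-\delta$, $\|\widehat G(\theta^\star)\|\le\mathcal E$.*

*(ii) Suppose also that Assumption 4.2 holds and that, with $\Lambda=(p+2)\log(3N)$,*

$$2\Lambda Lr\le\eta B,\qquad 6\kappa L\sqrt{(z+\Lambda)/n}\le\eta,\qquad\kappa\mathcal E\le(1-2\eta)r.\tag{4.1}$$

*Then, with probability at least $1-\delta$, $\widehat G$ has a root in $\Theta_r$, and every such root satisfies*

$$\|\widehat\theta-\theta^\star\|\le\frac{\kappa}{1-2\eta}\,\mathcal E.$$

The proof is in Appendix B.

**Discussion.** We always have $\rho\le\pi_{\rm nov}$ and $\sigma^2\le5B^2/\pi_{\min}$. With $\eta=1/4$, the bound is therefore at most an absolute constant times (1.1). Taking $t=-\infty$ also gives $\rho=O(n^{-1/2})$ for fixed $\delta$ and $\eta$, so no floor remains. Model error enters only through $\sigma$, as is usual for augmented weighting.

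For fixed problem constants, (4.1) holds with $r\asymp1/\log N$ once $n\gg\log^2N$. As in the proof of (1.1), the root is local. For a mean, where $\Psi_\circ(x;\theta)=\Psi_\circ(x;0)-\theta$ and the other functions do not depend on $\theta$, we have $\widehat G(\theta)=\widehat G(0)-\theta$. Part (i) then gives $\|\widehat\theta-\theta^\star\|\le\mathcal E$ for every $n\ge1$ and every dimension.

**Corollary 4.4** (The constants are optimal). *Fix $\eta$, $\delta\le1/4$, $\bar\pi>0$, $C<\infty$, and $c_1,c_2\ge0$ with $\min(c_1,c_2)<1$. If $n$ and $N/n$ are large enough, no estimator satisfies*

$$|\widehat\theta-\theta^\star|\le\inf_t\,[c_1b(t)+c_2\nu(t)]+C\big(\sqrt{z/N}+\ell_0/n\big)\tag{4.2}$$

*with probability at least $1-\delta$ under every test law with $\pi_{\rm nov}\le\bar\pi$.*

*Proof.* Under $P_0$, the right side of (4.2) equals $\tau=C(\sqrt{z/N}+\ell_0/n)=o(n^{-1/2})$. Choose $\gamma\le1/4$ with $\min(c_1,c_2)<1-3\gamma$.

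Under $P_j$, the threshold $t=\infty$ gives $b(t)=d_j$ and $\nu(t)=0$. The threshold $t=1-\gamma^j$ gives $b(t)=0$ and $u(t)\le\gamma^j$. Since $u\ell(u)$ is nondecreasing and $\ell(\gamma^j)\le\log(S/\delta)+O_{\gamma,\eta}(1)$, this second threshold has

$$\nu(t)\le\sqrt{2\gamma^j/n}\,\big(\sqrt{A_1}+\sqrt{A_2}+O_{\gamma,\eta}(1)\big).$$

Once $S/\delta$ is large, the infimum in (4.2) is thus at most $c'd_j$ for some $c'<1$, uniformly in $j$ and $n$. Fix such an $S$, and let $n$ and $N/n$ grow. Eventually $d_j\le\bar\pi$ and $c'd_j+\tau<d_j-\tau$ for all $j\le S$, contradicting Theorem 3.4. $\square$

On these laws $\sigma\le1$, and $\kappa B$ can be taken arbitrarily close to one when $\bar\pi$ and $r$ are small. Theorem 4.3 therefore attains (4.2) with $c_1=c_2$ arbitrarily close to one. The proof of the corollary needs only that $S/\delta$ be large. Fixing $\delta$ shows that the term $\sqrt{2u\log\log(1/u)/n}$ is exact. Taking $S=1$ and $\delta$ small shows that the term $2\sqrt{2u\log(1/\delta)/n}$ is exact.

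### 4.2 Sequential PPI with anytime guarantees

Let $\mathcal F_i$ contain everything generated through step $i$, including unrecorded labels.

**Assumption 4.5** (Adaptive sampling). *The propensity $\pi_i\ge\pi_{\min}$, the score $s_i$ and the prediction $\widehat m_i(X_i;\cdot)$ are determined by $X_i$ and the observed past. Moreover,*

$$\Pr(\xi_i=1\mid\mathcal F_{i-1},Z_i)=K_i\pi_i,\qquad\mathbb E[\Psi(Z_i;\theta)\mid\mathcal F_{i-1}]=G(\theta).$$

Fix a grid $\infty=t_0>\dots>t_S=-\infty$. At time $T$, use the earlier definitions with $N=T$ and $n=n_T=T\pi_{\min}$. Set $\eta=1/4$ and

$$z=\log\frac{10S}\delta,\qquad\lambda_T=z+2\log\log_2(8T),\qquad R(t)=\frac54B\Big(2\sqrt{\frac{\widehat u(t)\lambda_T}{n_T}}+\frac{9\lambda_T}{n_T}\Big).$$

**Theorem 4.6** (Gated PPI bound, sequential). *Let Assumption 4.5 hold, and let Assumption 4.1 hold for every $\widehat m_i$. Put $\sigma_T^2=T^{-1}\sum_{i\le T}\mathbb E[\|W_i(\theta^\star)\|^2\mid\mathcal F_{i-1}]$ and*

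$$\rho_T=\min\Big\{\bar b(\infty),\ \min_j\Big[\bar b(t_j)+5\sqrt{\frac{\bar u(t_j)\lambda_T}{n_T}}\Big]+\frac{23\lambda_T}{n_T}\Big\},\qquad\mathcal E_T=2\sigma_T\sqrt{\frac{\lambda_T}T}+B\rho_T+\frac{7B\lambda_T}{n_T}.$$

*(i) With probability at least $1-\delta$, $\|\widehat G(\theta^\star)\|\le\mathcal E_T$ at every time $T\ge1$.*

*(ii) Suppose Assumption 4.2 also holds for every $\widehat m_i$, and fix deterministic radii $r_T\le r$. With probability at least $1-\delta$, at every $T$ for which (4.1) holds with $r_T$ and $\mathcal E_T$, there is a root in $\Theta_{r_T}$, and every such root satisfies $\|\widehat\theta_T-\theta^\star\|\le2\kappa\mathcal E_T$.*

The proof is in Appendix C.

**Discussion.** The bound is $O(\sqrt{\log\log T/n_T})$ whatever the frequency of novel points. Ngnie's time-uniform bound uses $\log T$ and never falls below $2\kappa B\pi_{\rm nov}$. Both the detector and the predictor may be retrained during the stream.

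## 5 Worked example

In the test family, fix $\delta$ and a novel mass $\pi_{\rm nov}\in(0,1/4]$, and let $n\gg\log^2N$.

Standard PPI returns $N^{-1}\sum_ih(X_i)$, so its error converges to $\pi_{\rm nov}/(1-\pi_{\rm nov})$. The labeled average has error of order $n^{-1/2}$.

Suppose that some unknown threshold flags all novel points, along with known points of mass $u_0$. Theorem 4.3 gives an error of order at most

$$N^{-1/2}+\sqrt{\frac{u_0\log\log(e^e/u_0)}n}+\frac{\log\log n}n,$$

where the middle term is zero if $u_0=0$. In that case, order $\sqrt N\log\log N$ labels achieve the $N^{-1/2}$ rate of a fully labeled pool, whereas the labeled average needs order $N$. Theorem 3.3 with $\beta\equiv0$ shows that order $\sqrt N$ labels are necessary uniformly over separable laws.

## 6 Discussion

### 6.1 Limitations and interpretations

**Known propensities.** As in (1.1), the propensities must be known. Our batch predictor is trained on a separate split, where Ngnie uses cross-fitting.

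**Error bounds.** Like (1.1), our bounds involve unknown population quantities. The estimator does not use them, but they do not directly give confidence intervals.

**Overlap.** If a fixed score must flag a positive mass of known points to catch all novel ones, then $\rho$ is eventually of order $n^{-1/2}$. Theorem 3.3 shows that this is unavoidable.

**Scope of optimality.** Corollary 4.4 concerns the leading novelty terms in the batch bound. We do not claim optimality for the remainder $\ell_0/n$ or for the sequential constants.

### 6.2 Relation to other methods

Comparing an ordered family of estimators against confidence radii is Lepski's (1990) idea, and Belomestny & Spokoiny (2007) aggregate such a family in stages. With two thresholds in one dimension, Algorithm 1 is a soft-thresholding rule of the kind used by Chen et al. (2021). Successive projection onto moving convex sets is Moreau's (1977) catching-up scheme. It gives leading constant one here because the bias path below $t$ has length at most $B\bar b(t)$.

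Our boundaries use stitching (Howard et al., 2021), and Meinshausen & Rice (2006) use related bands to bound a mixing proportion. The mixture over scales in Theorem 3.4 follows the approach of adaptive testing (Spokoiny, 1996).

### 6.3 Conclusion

The cost of unlabeled novel classes in PPI is governed by the ROC curve of the novelty score. One estimator attains that cost, with optimal leading constants, without knowing the curve.

## A Concentration tools

**Lemma A.1** (Pinelis, 1994, Theorem 3.4, in Bernstein form). *Let $U_k$ be a Euclidean martingale started at zero. Suppose its increments have norm at most $c$, and the conditional second moments of their norms sum to at most $v$ almost surely. Then, for $\lambda>0$,*

$$\Pr\Big(\sup_k\|U_k\|>\sqrt{2v\lambda}+c\lambda/3\Big)\le2e^{-\lambda}.$$

**Lemma A.2** (Stitching). *Suppose instead that the conditional second moments are bounded by predictable $v_i\le c^2$, and put $V_T=\sum_{i\le T}v_i$. For $z\ge1$ and $\lambda_T=z+2\log\log_2(8T)$, with probability at least $1-2e^{-z}$,*

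$$\|U_T\|\le2\sqrt{V_T\lambda_T}+2c\lambda_T\quad\text{for all }T.$$

*Proof.* For each $k\ge0$, stop just before $V_T$ would exceed $2^kc^2$. Apply Lemma A.1 with $\lambda=z+\log((k+1)(k+2))$. The failure probabilities sum to $2e^{-z}$. The least $k$ with $V_T\le2^kc^2$ satisfies $k+2\le\log_2(8T)$ and $2^kc^2\le\max(2V_T,c^2)$. Substitute, using $\sqrt2+1/3\le2$. $\square$

We also use the following fact for nonnegative numbers:

$$|a-a'|\le c\sqrt{a'}+d\quad\Longrightarrow\quad|\sqrt a-\sqrt{a'}|\le c+\sqrt d.\tag{A.1}$$

Indeed, if $D=|\sqrt a-\sqrt{a'}|>\sqrt d$, dividing by $\sqrt a+\sqrt{a'}\ge D$ gives $D\le c+d/D$.

## B Detailed proof of Theorem 4.3

Put $\phi(u)=\psi(u)+2\ell_0/n$ and $c_0=(1+\eta)\sqrt{2\ell_0/n}$. We have $2\le z\le\ell\le\ell_0$. The function $\ell$ is nonincreasing, and $(u\ell(u))'\ge\ell(u)-1>0$ wherever the derivative exists. Hence

$$0\le\psi(u')-\psi(u)\le c_0(\sqrt{u'}-\sqrt u)\qquad(u\le u').\tag{B.1}$$

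We use eight events, each failing with probability at most $2e^{-z}=\delta/8$.

**Step 1: a boundary over all thresholds.** Let $f_i$ be a function of $Z_i$ with $\|f_i\|\le1$. We claim that, with probability at least $1-2e^{-z}$,

$$\Big\|\frac1N\sum_i\varepsilon_if_i\mathbf 1\{s_i>t\}\Big\|\le\phi(\bar u(t))\quad\text{for all }t.\tag{B.2}$$

Condition on all $Z_i$ and order the points by decreasing score. The partial sums form a martingale with increments at most $1/n$. Its variance at threshold $t$ is at most $\bar u(t)/n$.

For $k\ge0$, let $w_k=(k+1)^{-\eta}-(k+2)^{-\eta}\ge\eta(k+2)^{-1-\eta}$. These weights sum to one. Apply Lemma A.1, at level $z_k=z+\log(1/w_k)$, to the longest prefix on which $N^{-1}\sum K_i\omega_i\le(1+\eta)^{-k}$.

Given $t$, put $u'=\bar u(t)\vee n^{-1}$ and choose $k$ with $(1+\eta)^{-k-1}<u'\le(1+\eta)^{-k}$. Then $k+2\le(2/\eta)\log(e/u')$, so $z_k\le(1+\eta)\ell(\bar u(t))$. The resulting bound is at most

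$$(1+\eta)\Big(\sqrt{\frac{2u'\ell(\bar u(t))}n}+\frac{\ell_0}{3n}\Big)\le\psi(\bar u(t))+\frac54\cdot\frac{\sqrt{2\ell_0}+\ell_0/3}n\le\phi(\bar u(t)).$$

**Step 2: the radii.** Events 1 and 2 are (B.2) with $f_i=\widehat m(X_i;\theta^\star)/B$ and with $f_i=\omega_i$. Event 2 gives $|\widehat u-\bar u|\le c_0\sqrt{\bar u}+2\ell_0/n$. By (A.1) and (B.1),

$$|\psi(\widehat u)-\psi(\bar u)|\le c_0^2+c_0\sqrt{2\ell_0/n}\le6\ell_0/n.$$

Thus, at every threshold other than $t_0$,

$$(1+\eta)B\phi(\bar u)\le R\le(1+\eta)B\big(\psi(\bar u)+14\ell_0/n\big).\tag{B.3}$$

**Step 3: uniformity in $\theta$, needed only for (ii).** Take an $(r/N)$-net of $\Theta_r$ with at most $(3N)^p$ points.

For each net point $\theta'$, apply Step 1 to $f_i=(\widehat m(X_i;\theta')-\widehat m(X_i;\theta^\star))/(Lr)$, with $z+\Lambda$ in place of $z$. This multiplies the boundary by at most $\Lambda$, because $\ell+\Lambda\le\Lambda\ell$. The intersection over the net is event 3. Moving off the net changes $M_t$ by at most $Lr/n\le Lr\phi(\bar u(t))$. So, for all $t$ and $\theta\in\Theta_r$,

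$$\|M_t(\theta)-M_t(\theta^\star)\|\le2\Lambda Lr\,\phi(\bar u(t))\le\eta B\phi(\bar u(t)).\tag{B.4}$$

Next, $W_i$ has Lipschitz constant $L(1+2|\varepsilon_i|)\le3L/\pi_{\min}$, whose second moment is at most $9L^2/\pi_{\min}$. Let $F=G^{\rm or}-G$ and $\lambda=z+\Lambda$. Since $\kappa L\ge1$, (4.1) implies $\lambda\le n$. Lemma A.1 and a union bound give event 4, on which every net point satisfies

$$\|F(\theta')-F(\theta^\star)\|\le L\|\theta'-\theta^\star\|\Big(3\sqrt{\frac{2\lambda}n}+\frac{4\lambda}{3n}\Big)\le6L\sqrt{\frac\lambda n}\,\|\theta'-\theta^\star\|.$$

Moving off the net adds at most $4Lr/n+6Lr/N\le B/n$. Hence, on $\Theta_r$,

$$\|F(\theta)-F(\theta^\star)\|\le(\eta/\kappa)\|\theta-\theta^\star\|+B/n.\tag{B.5}$$

**Step 4: comparison with a fixed threshold.** Fix a deterministic $t$. Lemma A.1 for i.i.d. sums gives events 5–8:

$$\bar b(t)\le b(t)+\sqrt{\frac{2b(t)z}N}+\frac z{3N}\le(1+\eta)b(t)+\frac z{\eta N},\qquad\sqrt{\bar u(t)}\le\sqrt{u(t)}+\sqrt{\frac z{2N}},$$

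$$\|M_t(\theta^\star)\|\le B\sqrt{\frac{2u(t)z}n}+\frac{Bz}{3n},\qquad\|G^{\rm or}(\theta^\star)\|\le\sigma\sqrt{\frac{2z}N}+\frac{Bz}n.$$

The last uses $\|W_i\|\le3B/\pi_{\min}$. The second, with (B.1), gives $\psi(\bar u(t))\le\psi(u(t))+5\ell_0/(4n)$.

Event 1, (B.3) and (B.4) verify the hypothesis of Lemma 3.2, at $\theta^\star$ in case (i) and throughout $\Theta_r$ in case (ii). Some $t_j$ with $j\ge1$ flags the same sample points as $t$. Therefore

$$\begin{aligned}\frac{\|\widehat G(\theta)-G^{\rm or}(\theta)\|}B&\le\bar b(t)+(1+2\eta)\psi(\bar u(t))+\frac{18\ell_0}n+\sqrt{\frac{2u(t)z}n}+\frac z{3n}\\&\le(1+4\eta)\big(b(t)+\nu(t)\big)+\frac{21\ell_0}n+\frac z{\eta N}.\end{aligned}$$

For $t=\infty$, using $j=0$ instead gives the bound $(1+\eta)\pi_{\rm nov}+z/(\eta N)$.

Add the bound on $G^{\rm or}(\theta^\star)$ and, in case (ii), (B.5). The remainders satisfy $Bz/n+B/n+Bz/(\eta N)\le2Bz/(\eta n)$. Choose the smaller branch in the definition of $\rho$. If the infimum is not attained, take thresholds whose bounds decrease to it and use continuity of probability. This proves (i). In case (ii), it shows that with probability at least $1-\delta$,

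$$\|\widehat G(\theta)-G(\theta)\|\le\mathcal E+(\eta/\kappa)\|\theta-\theta^\star\|\quad\text{on }\Theta_r.\tag{B.6}$$

**Step 5: roots.** Projection onto a ball is continuous in both the point and the center. So $\Phi(\theta)=\theta-J^{-1}\widehat G(\theta)$ is continuous. By (B.6) and Assumption 4.2,

$$\|\Phi(\theta)-\theta^\star\|\le\kappa\mathcal E+2\eta\|\theta-\theta^\star\|.$$

By (4.1), $\Phi$ maps $\Theta_r$ into itself, and Brouwer's theorem gives a root. Every root in $\Theta_r$ is a fixed point of $\Phi$, so the same display gives the error bound. $\square$

## C Detailed proof of Theorem 4.6

Write $n=n_T$ and $\phi_T(u)=2\sqrt{u\lambda_T/n}+2\lambda_T/n$. For each $j\ge1$, apply Lemma A.2 to the increments $\varepsilon_if_i\mathbf 1\{s_i>t_j\}$, in the filtration that reveals $Z_i$ before $\xi_i$. Take $c=1/\pi_{\min}$ and $v_i=K_i\omega_i\mathbf 1\{s_i>t_j\}/\pi_{\min}$. The choices $f_i=\widehat m_i(X_i;\theta^\star)/B$ and $f_i=\omega_i$ give, for all $T$,

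$$\|M_{t_j}(\theta^\star)\|\le B\phi_T(\bar u(t_j)),\qquad|\widehat u(t_j)-\bar u(t_j)|\le\phi_T(\bar u(t_j)).$$

By (A.1), $|\sqrt{\widehat u}-\sqrt{\bar u}|\le3.5\sqrt{\lambda_T/n}$. Hence

$$\tfrac54B\phi_T(\bar u)\le R\le\tfrac54B\big(2\sqrt{\bar u\lambda_T/n}+16\lambda_T/n\big).$$

Lemma A.2 applied to $W_i(\theta^\star)$, in the filtration $\mathcal F_i$, gives

$$\|G^{\rm or}(\theta^\star)\|\le2\sigma_T\sqrt{\lambda_T/T}+6B\lambda_T/n\quad\text{for all }T.$$

For (ii), consider each $T$ that satisfies the first two conditions of (4.1), which are deterministic. Take an $(r_T/T)$-net of $\Theta_{r_T}$ and use the level $z+(p+2)\log(3T)$, as in Step 3. Lemma A.2 gives (B.4) at each $t_j$, with $\phi_T$ in place of $\phi$. Lemma A.1 gives (B.5), because the moment bounds in Step 3 hold conditionally on $\mathcal F_{i-1}$. Each of these $S+1$ families of events fails with total probability at most

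$$2e^{-z}\sum_T(3T)^p(3T)^{-p-2}\le2e^{-z}.$$

Altogether, the failure probability is at most $2(3S+2)e^{-z}\le\delta$.

On the remaining event, $\|M_{t_j}(\theta)\|\le\frac54B\phi_T(\bar u(t_j))\le R(t_j)$, and

$$R(t_j)+\|M_{t_j}(\theta)\|\le B\big(5\sqrt{\bar u(t_j)\lambda_T/n}+23\lambda_T/n\big).$$

Lemma 3.2 now gives $\|\widehat G-G^{\rm or}\|\le B\rho_T$, which proves (i). Together with (B.5), it gives (B.6) with $\mathcal E_T$, and Step 5 proves (ii). $\square$

## D Detailed proof of Theorem 3.4

Let $q=1+\gamma$. For laws of the observed sample, write $D_q(Q\|P)=\gamma^{-1}\log\mathbb E_P(dQ/dP)^q$.

**A divergence bound.** The $j$-th band has length $w=(1-\gamma)\gamma^j$. The condition on $n$ gives $d_j/w\le\gamma$, so $P_j$ is well defined.

Consider two laws with novel masses $d,d'\le\gamma w$, uniform on this band. For one observation, write their likelihood ratio as $1+\zeta$. Within the band, the labeling probabilities are $\pi_{\min}(1-d/w)$ and $\pi_{\min}(1-d'/w)$. Under the second law, therefore,

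$$\mathbb E\zeta=0,\qquad|\zeta|\le2\gamma,\qquad\mathbb E\zeta^2\le\frac{\pi_{\min}(d-d')^2}{w(1-\gamma)^2}.$$

Taylor's theorem gives $\mathbb E(1+\zeta)^q\le1+q\gamma\,\mathbb E\zeta^2/(2(1-2\gamma))$. For $N$ observations,

$$D_q\le\frac{(1+\gamma)\,n(d-d')^2}{2\gamma^j(1-\gamma)^3(1-2\gamma)}\le\frac{n(d-d')^2}{2\gamma^j(1-3\gamma)^2}.$$

Let $Q_j$ be the intermediate law with novel mass $(1-3\gamma)\sqrt{2\gamma^jA_1/n}$ on the same band. Then $D_q(Q_j\|P_0)\le A_1$ and $D_q(Q_j\|P_j)\le A_2$.

**From $P_0$ to $Q_j$.** Let $E=\{|\widehat\theta|>\tau\}$. We claim that $Q_j(E)\le1/2$ for some $j$. This is immediate if $A_1=0$.

Otherwise, let $\Gamma_j=dQ_j/dP_0$ and $\bar\Gamma=S^{-1}\sum_j\Gamma_j$. The bands are disjoint, so under $P_0$ the $\Gamma_j$ are conditionally independent given the features, each with conditional mean one.

The von Bahr–Esseen (1965) inequality states that $\mathbb E|\sum U_j|^q\le2\sum\mathbb E|U_j|^q$ for independent centered variables and $1\le q\le2$. Apply it conditionally, and use $\mathbb E|\Gamma_j-1|^q\le1+\mathbb E\Gamma_j^q\le2e^{\gamma A_1}$. This gives

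$$\mathbb E_0|\bar\Gamma-1|^q\le4S^{-\gamma}e^{\gamma A_1}=4e^{-5}\delta^{-\gamma}.$$

By Hölder's inequality,

$$\frac1S\sum_jQ_j(E)\le\delta+(4e^{-5}\delta^{-\gamma})^{1/q}\delta^{\gamma/q}\le\tfrac14+2e^{-5/2}<\tfrac12,$$

which proves the claim.

**From $Q_j$ to $P_j$.** If $A_2=0$, then $P_j=Q_j$ and $P_j(E^c)\ge1/2>\delta$. Otherwise, Hölder's inequality gives

$$\tfrac12\le Q_j(E^c)\le\big(e^{A_2}P_j(E^c)\big)^{\gamma/q},$$

so $P_j(E^c)\ge\delta\,e^{(5-q\log2)/\gamma}>\delta$. Under $P_j$ we have $|\theta^\star|\ge d_j$. Hence $|\widehat\theta-\theta^\star|\ge d_j-\tau$ on $E^c$. $\square$
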